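# INFINITELY MANY STABLE SUBHARMONICS OF DUFFING'S EQUATION FOR EVERY POSITIVE DAMPING AND GENERIC LARGE FORCING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $x''+\kappa x'+ax+x^3=F\sin t$ for any fixed $\kappa>0$ and real $a$. It is shown that homoclinic tangencies occur for a dense set of amplitudes in a whole half-line $F>F_0(\kappa,a)$. For a residual set of these amplitudes the equation therefore has infinitely many stable subharmonics, and every subinterval contains a set of positive measure on which there is a strange attractor. For every $F>F_0$ there are subharmonics of all orders, not necessarily stable, and the entropy of the period map is $\frac16\log F+O(1)$.

**1. Introduction.** The equation of an oscillator with a hard spring, linear damping and a sinusoidal force can be scaled to

$$x''+\kappa x'+ax+x^3=F\sin t,\qquad \kappa>0. \tag{1.1}$$

Let $P$ be its period map. A solution of least period $2\pi k$ is called a subharmonic of order $k$. It is called *stable* if both its multipliers lie inside the unit circle.

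Lundquist [1], working with the transformation theory of Levinson [2] and a difference method of Cartwright and Littlewood, asked which orders can occur when the damping is positive. For weak nonlinearity his first approximation gave a highest order, depending on the ratio of force to damping. The experiments he discusses required small damping. We shall show that neither limitation holds for large forces.

For $a>0$ and small $F$ all solutions converge to one periodic solution; see Haraux [3] and the work cited there. For larger $F$, the computations of Ueda [4] and of Parlitz and Lauterborn [5] show irregular motion and a repeating pattern of bifurcations. Byatt-Smith [6] and Eilenberger and Schmidt [7] explained such behavior by formal asymptotics, in which an oscillation is excited at each zero of the force and then rotates at a rate depending on its amplitude. We use that picture and prove it. Earlier proofs of complicated motion, such as [8] and [9], perturb a homoclinic loop of the unforced system, and (1.1) has no such loop for $a\ge0$. The author knows of no earlier proof of the results below.

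**Theorem 1.** *For every $\kappa>0$ and every real $a$ there is an $F_0$ with the following properties.*

(i) *For all $F$ in a residual subset of $(F_0,\infty)$, Eq. (1.1) has infinitely many stable subharmonics, of unbounded orders.*

(ii) *Every subinterval of $(F_0,\infty)$ contains a set of positive measure for which $P$ has a strange attractor.*

A strange attractor here is a compact set, invariant under an iterate of $P$, whose basin has interior points and which contains a dense orbit with a positive Lyapunov exponent. Theorem 1 will be deduced from

**Theorem 2.** *For every $\kappa>0$ and real $a$ there is an $F_0$ such that, for a dense set of $F$ in $(F_0,\infty)$, a periodic saddle of $P$ has a quadratic homoclinic tangency which unfolds with non-zero speed as $F$ varies.*

The same analysis gives a statement valid for every large amplitude.

**Theorem 3.** *For every $\kappa>0$ and real $a$ there are $c>0$ and $F_0$ such that, for all $F>F_0$ and $k\ge1$, Eq. (1.1) has at least $(cF^{1/6})^k$ subharmonics of order $k$. The topological entropy of $P$ on its global attractor is $\frac16\log F+O(1)$.*

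The passage from persistent tangencies to infinitely many sinks is due to Newhouse [10]. The nearest analogue of Theorem 2 is Duarte's theorem [11] on the area-preserving standard map with a large parameter. Our chains in Sec. 8 are those of the anti-integrable limit [12]. The induction in Sec. 9 is in the spirit of Newhouse's gap lemma and of the recurrence argument of Moreira and Yoccoz [13].

**2. Method.** Throughout, $\kappa$ and $a$ are fixed. Constants never depend on $F$, and $o(1)$ refers to $F\to\infty$. Put

$$\epsilon=F^{-1/4},\quad s=t/\epsilon,\quad Y=\epsilon x,\quad \gamma=\kappa\epsilon,\quad S=\pi/\epsilon,\quad b=e^{-\kappa\pi/2}.$$

With primes now denoting $d/ds$, Eq. (1.1) becomes

$$Y''+\gamma Y'+a\epsilon^2Y+Y^3=G(s),\qquad G=\epsilon^{-1}\sin\epsilon s. \tag{2.1}$$

Let $T$ send the data $u=(Y,Y')$ at $s=0$ to $-(Y,Y')$ at $s=S$. By symmetry $T^2$ represents $P$, and $\det DT=b^2$. For $\epsilon=0$ we obtain the *limit equation*

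$$Y''+Y^3=s. \tag{2.2}$$

In Secs. 3–5 we reduce $T$ to a strong twist composed with the scattering map of (2.2). That map is not known explicitly, but Sec. 6 shows that it has a non-degenerate fold in a suitable place. In Secs. 8 and 9 we choose the past and the future of an orbit through the fold so as to produce a tangency.

**3. The action.** Write $V=Y'$. For constant $G$, let $2\pi J$ be the area enclosed by the level curve of $V^2/2+Y^4/4-GY$ through $(Y,V)$.

**Lemma 1.** (a) *For small $\epsilon$, the map $T$ has a global attractor lying in a disc independent of $\epsilon$.* (b) *Along any solution of (2.2), $J$ varies by at most an absolute constant $C_1$.*

*Proof.* The action $J$ and the period $\tau$ of the frozen motion are smooth functions of $(Y,V,G)\ne0$. Give $Y,V,G$ the weights $1,2,3$, so that $J$ and $\tau$ have weights $3$ and $-1$. Put $\mu=(Y^4+V^2+|G|^{4/3})^{1/4}$; then $\mu^3\le C(J+|G|)$. A smooth homogeneous function of weight $k$ is $O(\mu^k)$. It is $O(J\mu^{k-3})$ if it vanishes to second order on the curve of equilibria.

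The functions $J_G$ and $VJ_V-J$ have mean zero on frozen orbits. A function $h$ of mean zero is the derivative, along the frozen flow, of $\tau^{-1}\int_0^\tau t\,h(t)\,dt$. Let $h_1,h_2$ be the primitives so obtained. Their weights are $-1$ and $2$, and $h_2$ vanishes to second order at equilibria.

Set $\tilde J=J-G'h_1+\gamma h_2$. Since $|G'|\le1$ and $|G''|\le\epsilon$, we find for $J\ge1$ that

$$\tilde J'=-\gamma J+O(\mu^{-4}+\epsilon\mu^{-1}+\epsilon^2J\mu^{-1}+\epsilon^2\mu^2).$$

Also $\epsilon^2\mu^2=O(\epsilon^2J^{2/3}+\epsilon^{4/3})$. Hence, whenever $J$ exceeds a suitable constant, $\tilde J$ is comparable with $J$ and

$$\tilde J'\le-\tfrac12\gamma\tilde J+C(1+|G|)^{-4/3}.$$

The last term has a bounded integral over each half period, and $\gamma S=\kappa\pi$. This proves (a). For (2.2) we have $\tilde J-J=O(1)$ and $|\tilde J'|\le C(1+|s|)^{-4/3}$ when $J\ge1$, which proves (b). ∎

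**4. Normal form.** For $0<s<S$ put $m=G^{1/3}$, $\omega=3^{1/2}m$, and

$$Y=m+\omega^{-1/2}q,\qquad Y'+\tfrac12\gamma(Y-m)=\omega^{1/2}p.$$

The vector field for $(q,p)$ is $-\frac12\gamma(q,p)$ plus the Hamiltonian field of

$$\tfrac12\omega(q^2+p^2)+m\omega^{-3/2}q^3+\tfrac14\omega^{-2}q^4+H_1, \tag{4.1}$$

$$H_1=-m'\omega^{1/2}p+\frac{\omega'}{2\omega}qp+\frac{a\epsilon^2-\gamma^2/4}{2\omega}q^2+\Big(a\epsilon^2m+\frac{\gamma m'}2\Big)\omega^{-1/2}q.$$

A finite sum of constant multiples of monomials $G^j\epsilon^l(G')^n$, with $l,n\ge0$, will be said to have *order* $\nu$ if $j-l\le\nu$ in each term. It is then $O(G^\nu)$ for $G\ge1$, and differentiation in $s$ lowers its order by one.

Let $D=\epsilon\,\partial/\partial\epsilon$, taken at fixed $s$ on the first half of $(0,S)$ and at fixed $s-S$ on the second half. Since $DG=O(G)$ and $DG'=O(1)$, these bounds are preserved by $D$.

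**Lemma 2.** *Given $M$, for all large $R$ there is an area-preserving change of variables $z=q-ip+O(G^{-1/2})$, defined for $|z|\le4M$ and $R\le s\le S-R$, such that*

$$z'=\big[-\tfrac12\gamma+i\Omega(s,|z|^2)\big]z+\mathcal R(z,s), \tag{4.2}$$

$$\Omega(s,I)=\omega-\tfrac7{24}G^{-2/3}I+\Omega_1(s,I). \tag{4.3}$$

*Here $\Omega_1$ is a polynomial in $I$ with coefficients of order $-1$. The remainder $\mathcal R$, its first three $z$-derivatives and $D\mathcal R$ are $O(G^{-10})$. The change of variables depends on $s$ only through $G$ and $G'$, and it is smooth down to $\epsilon=0$.*

*Proof.* All terms of (4.1) except the first have order $-1/6$. Suppose the terms not yet normalized have order $\nu\le-1/6$. Their non-resonant part is removed by the time-one map of a polynomial Hamiltonian $\chi$ of order $\nu-1/3$, obtained on dividing by multiples of $\omega$.

The new terms come from Poisson brackets with $\chi$, from $\partial_s\chi$, and from transforming the damping field. The last contribution is Hamiltonian, because the commutator of $X_\chi$ with the radial field is Hamiltonian. All new terms have order $\nu-1/3$. Finitely many steps, with Taylor's formula for the remainders, give (4.2).

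To obtain (4.3), say that a term of degree $k$ in $(q,p)$ has *excess* $e$ if its order is $4/3-k/2-e$. The first three terms of (4.1) have excess $0$, and $H_1$ has excess at least $4/3$. Assign to $\chi$ the excess of the term it removes. Then excesses add in brackets, while $\partial_s$ and multiplication by $\gamma$ add $4/3$. So, apart from terms of order $-1$, $\Omega$ is given by the first two terms of the Birkhoff series of the frozen oscillator

$$w''+\omega^2w+3mw^2+w^3=0.$$

By the classical formula [14, §28], the frequency shift of this oscillator is

$$\Big(\frac3{8\omega}-\frac{5(3m)^2}{12\omega^3}\Big)\frac{|z|^2}{\omega}=-\frac{7|z|^2}{24m^2}.\qquad∎$$

On $-S+R\le s\le-R$ we use the coordinate $z$ belonging to $(-Y,-Y')$ at time $s+S$. Lemma 2 also applies to (2.2) on both half-lines, with $G$ replaced by $|s|$, and there $2J-|z|^2\to0$. By Lemma 1(b) and (4.2), the limits

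$$J_\pm(u)=\lim_{s\to\pm\infty}J$$

exist for every solution of (2.2), where $u$ denotes its data at $s=0$.

**5. Difference equations.** If $\mathcal R$ is omitted, the solutions of (4.2) for $s\ge R$ are

$$z=y\exp\Big[-\tfrac12\gamma s+i\int_R^s\Omega(s_1,|y|^2e^{-\gamma s_1})\,ds_1\Big]. \tag{5.1}$$

We use (5.1) as a change of variable from $z$ to $y$. For $s\le-R$ we do the same, with lower limit $-R$.

Fix a disc $|u|\le\rho$. Let $W^\pm_\epsilon(u)$ be the value of $y$ at $s=\pm S/2$ on the solution of (2.1) with data $u$. By Lemma 1(b), and because $e^{\gamma|s|}$ is bounded, $M$ can be chosen before $R$ so that these solutions stay in the domain of Lemma 2.

Each $y$-derivative of (5.1) costs at most a factor $C|s|^{1/3}$, and $D$ costs at most $C|s|^{4/3}$. The vector field for $y$, its first three $y$-derivatives and its $D$-derivative are therefore $O(|s|^{-5})$. On bounded intervals of $s$ everything converges as $\epsilon\to0$. Gronwall's inequality now gives

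$$W_\epsilon^\pm\to W^\pm\ \text{ in }C^2,\qquad DW_\epsilon^\pm=O(1).$$

The limits $W^\pm$ are area-preserving embeddings, and $|W^\pm|^2=2J_\pm$. By Lemma 1(b), their images contain any prescribed disc once $\rho$ is large. In particular, each of $J_+$ and $J_-$ has exactly one zero in the plane.

Comparing the two definitions of $y$ at the middle of the half period gives the exact relation

$$W_\epsilon^-(Tu)=b\,y\exp[i\Phi(|y|^2)],\qquad y=W^+_\epsilon(u), \tag{5.2}$$

where $\Phi(I)=\int_R^{S-R}\Omega(s,Ie^{-\gamma s})\,ds$. Conversely, a point of the disc satisfying the equation (5.2) for $Tu$ must be $Tu$, since the two solutions agree at the midpoint.

Substituting $t=\epsilon s$ and using (4.3), we obtain

$$\Phi(I)=\Theta-KI+O(\log F),$$

$$\Theta=3^{1/2}F^{1/3}\int_0^\pi(\sin t)^{1/3}dt,\qquad K=\tfrac7{24}F^{1/12}\int_0^\pi(\sin t)^{-2/3}e^{-\kappa t}dt.$$

The error estimate holds also after differentiation in $I$ and after applying $D$. We take $\Theta$ as the parameter, so that $\partial_\Theta=-3D/(4\Theta)$.

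Put $\Sigma_\epsilon=W_\epsilon^+\circ(W_\epsilon^-)^{-1}$, with limit $\Sigma$. Define coordinates $(I,\varphi)$ and functions $f,g$ by

$$W_\epsilon^-(u)=bI^{1/2}e^{i\varphi},\qquad \Sigma_\epsilon(bI^{1/2}e^{i\varphi})=f^{1/2}e^{ig}.$$

The orbits of $T$ are then the solutions of

$$I_{j+1}=f(I_j,\varphi_j),\qquad \varphi_{j+1}\equiv\Phi(I_{j+1})+g(I_j,\varphi_j)\pmod{2\pi}. \tag{5.4}$$

We choose $\rho$ so large that the disc contains the attractor and that (5.4) is valid for $I\le1+2C_1/(1-b^2)$.

Where $I>0$ and $\Sigma\ne0$, the functions $f,g$ converge locally in $C^2$ to limits $f_0,g_0$, whose Jacobian has modulus $b^2$. Moreover,

$$\Phi_I=-K(1+o(1)),\quad \Phi_{II}=o(K),\quad \Phi_\Theta=1+o(1),\quad f_\Theta,\,g_\Theta=o(1/K). \tag{5.5}$$

**6. Passage through a zero of the force.** We first show that the passage always excites an oscillation.

**Lemma 3.** $\Sigma(0)\ne0$.

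*Proof.* Otherwise some solution of (2.2) has $J_+=J_-=0$. The symmetry $Y(s)\to-Y(-s)$ interchanges $J_+$ and $J_-$, and their zeros are unique. So this solution is odd. It is thus enough to prove that $J_+=0$ implies $Y(0)>0$.

Put $m=s^{1/3}$, $w=Y-m$, and

$$E=\tfrac12w'^2+w^2\big(\tfrac32m^2+mw+\tfrac14w^2\big)\ge\tfrac12(w'^2+m^2w^2).$$

If $J_+=0$, then $z=O(s^{-9})$. Hence $q,p=O(s^{-1/2})$ and $E\to0$. Differentiation gives

$$E'=-m''w'+m'w^2(3m+w).$$

Let $(s_1,\infty)$, with $s_1\ge0$, be the largest interval on which $w\ge-3m$. There the derivative of $(2E)^{1/2}$ is at least $-|m''|$, and so $2E\le m'^2$. It follows that $Y'\ge0$ and $|w|\le1/(3s)$ on this interval, and hence that $s_1<1$.

Now let $w,w'$ denote the values at $s=1$. From $2E\le1/9$ and $|w|\le1/3$ we get $w'^2+2w^2\le1/9$. Therefore

$$|w|<\tfrac14,\qquad |w|+|w'|\le6^{-1/2}.$$

For $s_1\le s\le1$ put $r=1-s$. Taylor's formula, with $Y''\ge s-Y(1)^3$, gives

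$$Y(s)\ge1-\frac r3-\frac{r^3}6+w-rw'-\frac{r^2}2\big[(1+w)^3-1\big]\ge\frac12-|w|-|w'|>0.$$

If $s_1$ were positive, we would have $Y(s_1)=-2m(s_1)<0$. Thus $s_1=0$ and $Y(0)>0$. ∎

**Lemma 4.** *The functions $J_\pm$ are real analytic.*

*Proof.* By symmetry it suffices to treat $J_+$. For (2.2), the construction of Lemma 2 is holomorphic, with the same bounds, when $s$ lies in the sector $|\arg s|\le1/2$, $|s|\ge R$, and $z,\bar z$ are replaced by independent variables $z,\tilde z$.

Introduce a new *real* time $\tau\ge0$ by $ds/d\tau=1/\Omega(s,z\tilde z)$, with $s=R$ at $\tau=0$, allowing $s$ to become complex. While $|z|,|\tilde z|\le3M$, the derivative of $\frac34 3^{1/2}s^{4/3}$ is $1+O(R^{-1/2})$. So $s$ stays in the sector, and $|s|$ grows like $\tau^{3/4}$.

The derivatives of $ze^{-i\tau}$ and $\tilde ze^{i\tau}$ are $O(|s|^{-10})$. For complex initial data of modulus at most $2M$, the solution therefore exists for all $\tau\ge0$, and $z\tilde z$ converges uniformly. The limit is holomorphic in the data, and it equals $2J_+$ on real data. ∎

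Let $f_-(I)$ and $f_+(I)$ be the minimum and maximum of $f_0(I,\cdot)$.

**Lemma 5.** *There is an interval $U=(I_*,I^*)$, with $0<I_*<I^*\le2C_1/(1-b^2)$, on which $f_-(I)<I<f_+(I)$. For $0<I<I^*$ we have $f_-(I)<f_+(I)$ and $f_+(I)\in U$. Also $f_0>0$ for $I\le I_*$.*

*Proof.* Since $\Sigma$ is an open map, $f_+(I)$ is the maximum of $|\Sigma|^2$ on the disc $|y|^2\le b^2I$, and it increases strictly with $I$. By Lemmas 3 and 1(b), $f_+(0)>0$ and $f_+(I)\le b^2I+2C_1$. Let $I^*$ be the least fixed point of $f_+$.

Let $d(I)$ be the minimum of $|\Sigma|^2$ on the same disc. It is non-increasing and $d(0)>0$, so it has a unique fixed point $I_*>0$. When $I>0$ and $d(I)>0$, openness gives $d(I)=f_-(I)<f_+(I)$. In particular $I_*\le f_-(I)<f_+(I)$ for $0<I\le I_*$, and so $I_*<I^*$.

Let $I>I_*$. If $d(I)>0$, then $f_-(I)\le I_*<I$. If $d(I)=0$, the image of the disc contains the centered disc of squared radius $f_-(I)$. Preservation of area then gives $f_-(I)\le b^2I<I$. The remaining assertions follow from the monotonicity of $f_+$. ∎

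A *step* from the level $I>0$ to the level $\tilde I>0$ is a point $e=(I,\varphi)$ with $f_0(e)=\tilde I$ and with non-zero *slope* $\lambda(e)=|\partial_\varphi f_0(e)|$. A *path* is a finite sequence of consecutive steps, and a *loop* is a closed path.

**Lemma 6.** *Any two levels in $U$ are joined by a path. At each level in $U$ there are loops of every length $\ge2$.*

*Proof.* The relation $f_-(I)<\tilde I<f_+(I)$ is open, and it holds on the diagonal of the connected set $U$. So the required sequences of levels exist, with at least one intermediate level, and the intermediate levels may be varied freely.

By Sard's theorem, for each $I$ almost every $\tilde I$ is a regular value of $f_0(I,\cdot)$. For each $\tilde I>0$, the same is true for almost every $I$, as one sees by applying Sard's theorem to the function $I$ on the smooth curve $f_0=\tilde I$. Almost every choice of intermediate levels thus gives a path. ∎

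**Lemma 7.** *There is a point $(I^0,\varphi^0)$ with $I^0\in U$ at which*

$$f_0>0,\qquad \partial_\varphi f_0=0,\qquad \partial_\varphi^2f_0\ne0,\qquad \sigma:=\partial_If_0\ \text{ is irrational}.$$

*Proof.* By Lemma 4, the Poisson brackets $h=\{J_+,J_-\}$ and $h^{(1)}=\{h,J_-\}$ are analytic in $u$. For $I>0$ they are non-zero constant multiples of $\partial_\varphi f_0$ and $\partial^2_\varphi f_0$. On the set $h=0$, away from the zero of $J_+$, we have $dJ_-=\nu\,dJ_+$ for a scalar $\nu$. For $I>0$ this gives $\partial_If_0=b^2/\nu$.

In the coordinate $y=W^-(u)$, regarded as a real vector,

$$J_-=\tfrac12|y|^2,\qquad J_+=J_+(0)+k\cdot y+O(|y|^2),$$

and $k\ne0$ by Lemma 3. Near $y=0$ the set $h=0$ is therefore a single smooth arc tangent to $k$. Along this arc both $h^{(1)}$ and $\nu$ have a simple zero at $y=0$.

By Puiseux's theorem, the arc continues through any singular points of $h=0$ to a maximal analytically parametrized curve $\Gamma$. This curve either is closed or leaves every compact set.

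Suppose $\Gamma$ stayed in $I\le I_*$, where $J_+$ has no zero. Then $\Gamma$ would be closed, and $\nu$ would be a continuous function on a circle with exactly one zero, at which it changes sign. This is impossible. So an open arc of $\Gamma$ lies over $U$.

Along $\Gamma$, the functions $h^{(1)}$ and $J_+$ are analytic and not identically zero, while $\nu$ is meromorphic and not constant. All but countably many points of that arc therefore have the stated properties. ∎

**7. Periodic solutions.** We prove Theorem 3. By Lemma 5 there is a rectangle $[I_a,I_b]\times[\varphi_a,\varphi_b]$, with $\varphi_b-\varphi_a<2\pi$, on which $f_0>0$, and such that $f_0<I_a$ on one of the sides $\varphi=\text{const.}$ and $f_0>I_b$ on the other. The same holds for $f$ when $F$ is large, and $g$ has a bounded continuous branch on the rectangle.

By (5.5), there are $N\ge c_1K$ integers $n$, with $c_1>0$ fixed, for which

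$$\Phi(I_{j+1})+g(I_j,\varphi_j)-\varphi_{j+1}-2\pi n$$

is positive when $I_{j+1}=I_a$ and negative when $I_{j+1}=I_b$, whatever the other variables in the rectangle. Take any periodic sequence of these integers. The Poincaré–Miranda theorem gives a periodic solution of (5.4) in the rectangle: the first equation changes sign with $\varphi_j$, and the second with $I_{j+1}$.

The integer is a continuous function of the orbit. Thus $T$ has a compact invariant set which factors onto the full shift on $N$ symbols.

There are at least $N^{2k}/2$ sequences of least period $2k$, and each gives a point of least period $k$ for $T^2$. After identifying translates in time, we have at least $N^{2k}/(2k)\ge(N^2/2)^k$ subharmonics of order $k$. The entropy of $T$ is at least $\log N$.

Conversely, (5.2) shows that in the coordinate $W^-_\epsilon$ the derivative of $T$ is $O(K)$ on the attractor. Since $\det DT<1$, an invariant measure has at most one positive exponent. Ruelle's inequality [15] and the variational principle bound the entropy of $T$ by $\log K+O(1)$. As $K$ is a constant multiple of $F^{1/12}$, Theorem 3 follows. ∎

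**8. Chains.** Near a step $e$, solve $\tilde I=f(I,\varphi)$ as $\varphi=A(I,\tilde I)$, and put $B(I,\tilde I)=g(I,A(I,\tilde I))$. Choose branches with $|A|,|B|\le4$. In the limit $\epsilon\to0$, at $e$,

$$|\partial_2A|=1/\lambda(e),\qquad |\partial_1B|=b^2/\lambda(e). \tag{8.1}$$

Consider consecutive steps $e_j$, drawn from a fixed finite collection. Let $\Delta_j$ be a small interval centered at the initial level of $e_j$. Equations (5.4) become

$$\Phi(I_j)+B_{j-1}(I_{j-1},I_j)-A_j(I_j,I_{j+1})=2\pi n_j,\qquad I_j\in\Delta_j. \tag{8.2}$$

Call $n_j$ *admissible* if $\Phi^{-1}(2\pi n_j)$ lies in the middle three quarters of $\Delta_j$.

**Lemma 8.** *Let $F$ be large and the $n_j$ admissible. On any finite or infinite range of indices, with the values of $I$ just outside that range prescribed, Eqs. (8.2) have a unique solution. The following bounds are independent of the length of the range.*

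(a) $|I_j-\Phi^{-1}(2\pi n_j)|\le9/K$.

(b) *The derivative of $I_j$ with respect to a boundary value $d$ places away is at most $(C/K)^d$ in modulus.*

(c) *The second derivatives of $I_j$ with respect to boundary values, and its derivative with respect to $\Theta$, are $O(1/K)$.*

*Proof.* Write (8.2) as $I_j=\Phi^{-1}(2\pi n_j+A_j-B_{j-1})$. The right side maps the product of the intervals into itself, satisfies (a), and is a contraction with constant $O(1/K)$ in the supremum norm. Since it couples only neighboring indices, the Neumann series gives (b). Differentiating the equations and using (5.5) gives (c). ∎

By (a), *$n_j$ can be chosen so that $I_j$ is within $13/K$ of any given point of the middle half of $\Delta_j$, whatever the other choices.*

We also need a bound on distortion. Solve (8.2) for $2\le j\le k$, with boundary values $I_1$ and $\xi=I_{k+1}$, and put $\mathcal A(I_1;\xi)=A_1(I_1,I_2)$. Linearization gives

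$$\partial_\xi\mathcal A=\partial_2A_1\prod_{j=2}^kr_j,\qquad r_j=\frac{\partial_2A_j}{\Phi_I+\partial_2B_{j-1}-\partial_1A_j+r_{j-1}\,\partial_1B_{j-1}},\qquad r_1=0. \tag{8.3}$$

When the boundary values change, Lemma 8(b) shows that the changes of the interior $I_j$ have sum $O(1/K)$. The function $\log|r_j|$ has bounded derivatives in $I_j$ and $I_{j+1}$. Its derivatives in $I_{j-1}$ and in $\log|r_{j-1}|$ are $O(1/K)$. Consequently

$$\operatorname{osc}\log|\partial_\xi\mathcal A|\le\operatorname{osc}\log|\partial_2A_1|+\operatorname{osc}\log|\partial_2A_k|+O(1/K), \tag{8.4}$$

uniformly in $k$.

Likewise, solve (8.2) for $-l\le j\le-1$, with boundary values $\zeta=I_{-l-1}$ and $I_0$, and put $\mathcal B(I_0;\zeta)=B_{-1}(I_{-1},I_0)$. The analogues of (8.3) and (8.4) hold with $\partial_1B$ in place of $\partial_2A$. Both $\mathcal A$ and $\mathcal B$ are bounded in $C^2$, and their $\Theta$-derivatives are $o(1)$.

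**9. Tangencies.** We now prove Theorem 2. Take $(I^0,\varphi^0)$ and $\sigma$ from Lemma 7. Put $I^1=f_0(I^0,\varphi^0)$, which lies in $(0,I^*)$.

*Choice of steps.* Let $0<I<I^*$. Since $f_0(I,\cdot)$ is not constant, there are steps from $I$ whose slopes tend to zero and whose end levels tend to $f_+(I)\in U$. Lemma 6 joins $f_+(I)$ to $I^0$ by a path, and the first step of that path can be adjusted to start from any nearby level. So there are paths of a fixed length from $I$ to $I^0$ whose first slope tends to zero while their other steps converge to fixed steps.

Apply this first with $I=I^0$. We obtain two loops $L$ and $L'$ at $I^0$, of the same length $\ell$, whose products of slopes satisfy

$$\Pi(L')<b^{3\ell}\,\Pi(L). \tag{9.1}$$

Fix also auxiliary loops at $I^0$ of lengths $2,\dots,\ell+1$.

Apply it next with $I=I^1$. The *future* steps $e_1,e_2,\dots$ will consist of such a path, with first slope $\eta$, followed by repetitions of $L$. The *past* steps $\dots,e_{-2},e_{-1}$ will consist of copies of $L$ and $L'$, the copy ending in $e_{-1}$ being $L$.

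Fix $0<\theta\le1/2$ with $(1+\theta)^4\le1/b$. The remaining constants are chosen in this order:

1. the common radius $\delta$ of the intervals $\Delta_j$, $j\ge3$, independently of small $\eta$;
2. the slope $\eta$, as specified below;
3. the common radius $\delta'\le\delta$ of the intervals $\Delta_j$, $j\le2$;
4. a short closed arc of phases $\varphi$ about $\varphi^0$;
5. the lower bound $F_0$.

The radii are taken so small that, for large $F$, the derivatives in (8.1) stay within a factor $(1+\theta)^{1/5}$ of the values given there. By (8.4), each of $|\partial_\xi\mathcal A|$ and $|\partial_\zeta\mathcal B|$ then varies by a factor of at most $1+\theta$.

The arc is taken so short that on it, at $I=I^0$, the value $f_0$ lies in the middle half of $\Delta_1$, $\partial^2_\varphi f_0\ne0$, and

$$|\partial_If_0-\sigma|\le\tfrac1{10}\min(|\sigma|,|1-\sigma|).$$

*The fold.* Choose $n_0$ with $\Phi^{-1}(2\pi n_0)=I^0+O(1/K)$. For $\varphi$ in the arc, define $I_0$, $I_1$ and $\Xi$ by

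$$\Phi(I_0)+\mathcal B(I_0)=\varphi+2\pi n_0,\qquad I_1=f(I_0,\varphi),$$

$$\Xi=\Phi(I_1)+g(I_0,\varphi)-\mathcal A(I_1)-2\pi n_1.$$

The past and future chains join into one orbit of $T$ when $\Xi=0$.

The first two $\varphi$-derivatives of $I_0$ are $O(1/K)$, and $\partial_\Theta I_0=(1+o(1))/K$. From (5.5) we obtain, uniformly in the lengths of the chains,

$$\Xi_\varphi=-K(f_\varphi+o(1)),\qquad \Xi_{\varphi\varphi}=-K(f_{\varphi\varphi}+o(1)),\qquad \Xi_\Theta=1-f_I+o(1), \tag{9.2}$$

$$\Xi_\xi=-\partial_\xi\mathcal A,\qquad \Xi_\zeta=-(f_I+o(1))\,\partial_\zeta\mathcal B. \tag{9.3}$$

So $\Xi$ has exactly one critical point on the arc. It is a non-degenerate extremum, located at $\varphi^0+o(1)$. Denote the extreme value by $Q(\xi,\zeta)$, and put

$$\alpha=\sup|\partial_\xi\mathcal A|,\qquad \beta=|\sigma|\sup|\partial_\zeta\mathcal B|,\qquad \varrho=\alpha/\beta.$$

By (9.3), $\Xi$ and $Q$ are monotone in $\xi$, with slopes of modulus between $\alpha/2$ and $\alpha$. They are also monotone in $\zeta$, with slopes of modulus between $\beta/2$ and $2\beta$.

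Fix any $F>F_0$. We shall lengthen both chains indefinitely while preserving the following property.

(Z) *$Q(\xi,\zeta)=0$, with $\zeta$ at the center of its interval and $\xi$ somewhere in the middle half of its interval.*

*The start.* Take $k=1$ and $l=0$, so that $\xi=I_2$ and $\zeta=I_{-1}$, and put both at the centers. Then $\alpha$ is within a factor $1+\theta$ of $1/\eta$, while $\beta$ is bounded above and below independently of $\eta$.

Increasing $n_0$ by one changes $Q$ by $2\pi\sigma+o(1)$. Increasing $n_1$ by one changes it by $-2\pi$. Since $\sigma$ is irrational, a bounded number of consecutive values of $n_0$ includes one for which $|Q|\le\alpha\delta'/4$ for a suitable $n_1$. Moving $\xi$ then gives (Z).

*One round.* Suppose that (Z) holds and that

$$C_*/\delta\le\varrho\le K\delta'/52,\qquad C_*=416\max|\partial_\varphi f_0|. \tag{9.4}$$

First add the next future step, with slope $\lambda_f$. Choose $n_{k+1}$ so that $I_{k+1}$ is within $13/K$ of the value of $\xi$ in (Z). Put the new boundary value $\xi=I_{k+2}$ at its center. This changes $\Xi$, and hence $Q$, by at most $13\alpha/K$. By the upper bound in (9.4), we can restore $Q=0$ by moving $\zeta$ within the middle half of its interval.

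Next add a past step, with slope $\lambda_p$, in the same way, and put the new $\zeta$ at its center. Now $|Q|\le26\beta/K$. By (8.3), the new value of $\alpha$ is at least $\alpha/(4K\lambda_f)$. By the lower bound in (9.4), we can restore $Q=0$ by moving the new $\xi$ within the middle half of its interval. Thus (Z) holds again.

By (8.1) and (8.3), the round multiplies $\alpha$ by $1/(K\lambda_f)$ and $\beta$ by $b^2/(K\lambda_p)$, each up to a factor between $(1+\theta)^{-2}$ and $(1+\theta)^2$. Hence

$$\frac{\lambda_p}{b\,\lambda_f}\le\frac{\varrho_{\rm new}}{\varrho}\le\frac{\lambda_p}{b^3\lambda_f}. \tag{9.5}$$

*Control of the ratio.* Whenever a new loop is to be begun in the past, use $L$ if $\varrho<K^{1/2}$, and use $L'$ otherwise.

Once the future has become periodic, any $\ell$ consecutive future slopes have product $\Pi(L)$. By (9.5) and (9.1), a complete loop $L$ in the past then increases $\varrho$, and a complete loop $L'$ decreases it. Within a loop, $\varrho$ changes by a bounded factor. So $\varrho\le CK^{1/2}$ throughout, and $\varrho\ge K^{1/2}/C$ from the first use of $L'$ onward.

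Before that first use, (9.5) gives $\varrho\ge c_2\varrho_0$, where $c_2>0$ does not depend on $\eta$. The initial value $\varrho_0$ is at least a fixed multiple of $1/\eta$. We choose $\eta$ so that $c_2\varrho_0\ge C_*/\delta$.

For large $F_0$, condition (9.4) then holds in every round, and the construction never stops. Each round multiplies $\alpha$ and $\beta$ by $O(1/K)$, so both tend to zero.

*Completion.* Assign to the steps of $L$ fixed integers whose values $\Phi^{-1}(2\pi n)$ are within $O(1/K)$ of the levels. By Lemma 8, the periodic chain with these integers gives a fixed point of $T^\ell$. By (5.4) and (5.5), the trace of $DT^\ell$ there has modulus $K^\ell(\Pi(L)+o(1))$, while the determinant is $b^{2\ell}$. So this point is a saddle.

Stop after any number of rounds. Complete the unfinished paths with admissible integers, and continue in both directions with this periodic chain. Insert one auxiliary loop in the future, so that the two periodic tails agree in their index modulo $\ell$.

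By Lemma 8(b), the points $(I_0,\varphi)$ now form an arc of an unstable manifold of the periodic orbit, and the graph of $\mathcal A$ is an arc of a stable manifold. The image of the first arc and the second arc belong to the same fixed point of $T^\ell$. The function $\Xi(\varphi)$ measures their separation.

The completion only substitutes for $\xi$ and $\zeta$ functions with values in their intervals. Therefore $|Q|\le C(\alpha+\beta)$ for the completed chains.

Keep all the integers fixed and vary $\Theta$ by at most $1$. This moves each $I_j$ by $O(1/K)$, so the construction persists. By (9.2), $dQ/d\Theta$ has constant sign and modulus at least $|1-\sigma|/2$. Hence $Q$ vanishes at a parameter within $C(\alpha+\beta)$ of the given one. At that parameter

$$\Xi=\Xi_\varphi=0,\qquad \Xi_{\varphi\varphi}\ne0,\qquad \Xi_\Theta\ne0.$$

This is a quadratic homoclinic tangency, unfolding with non-zero speed, for $T^\ell$ and hence for $P^\ell$. Since $F>F_0$ was arbitrary and $\alpha+\beta$ can be made arbitrarily small, Theorem 2 is proved. ∎

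**10. Stability.** We use the following known results. Let a smooth one-parameter family of surface diffeomorphisms unfold, with non-zero speed, a quadratic homoclinic tangency of a saddle with multipliers

$$|\nu_2|<1<|\nu_1|,\qquad |\nu_1\nu_2|<1.$$

Assume that the multipliers have no resonances up to the finite order needed for the differentiable linearization used in [16] and [17]. This order can be taken fixed as long as $\log|\nu_1|/\log|1/\nu_2|$ stays near $1$. Then:

(a) there are parameters tending to the tangency at which there are periodic orbits with both multipliers inside the unit circle and with least periods tending to infinity [16, Ch. 3];

(b) every neighborhood of the tangency parameter contains a set of positive measure for which there is a strange attractor (Mora and Viana [17]).

For our saddle, regarded as a fixed point of $P^\ell$,

$$\nu_1\nu_2=b^{4\ell},\qquad \log|\nu_1|=2\ell\log K+O(1).$$

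The ratio of logarithms above therefore tends to $1$. A resonance $|\nu_1|^i|\nu_2|^j=1$, with $i,j>0$, requires

$$(i-j)\log|\nu_1|=2\pi\kappa\ell j.$$

This forces $i>j$, and so $j$ is at least a fixed positive multiple of $\log F$. After increasing $F_0$, results (a) and (b) apply at every tangency constructed in Sec. 9.

Theorem 1(ii) follows from (b) and the density of the tangencies. For each $k$, the set of $F>F_0$ admitting a stable subharmonic of order at least $k$ is open. It is dense by (a) and Theorem 2. The intersection of these sets over all $k$ is residual, which proves Theorem 1(i). ∎

**11. Remarks.** The damping enters the reduced equations through $b$ and $K$. For fixed $\kappa$, the factor $b$ is constant while $K$ grows like $F^{1/12}$. This is why no fixed amount of damping limits the order of the stable subharmonics. The theorems concern strongly nonlinear motion and do not conflict with the approximation in [1] within its own range.

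The proof gives no numerical value for $F_0$, so it does not cover the particular parameters computed in [4]. The residual set in Theorem 1(i) is not shown to have positive measure. The attractors in Theorem 1(ii) are local, and they may coexist with stable subharmonics.
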